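# A Sharp Extrapolation Threshold for Preconditioned DCA with Varying Sweep Counts for Truncated Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned difference of convex algorithm of Deng and Sun uses a fixed number of inner sweeps per iteration and allows all extrapolation weights bounded away from 1. We ask what remains true when the number of sweeps may change between iterations. For injective forward operators, the iterates converge under every schedule of sweeps if the weights are at most $1/3$. For every constant weight in $(1/3,1)$, we construct an invertible forward operator, data, and a periodic schedule of symmetric red-black Gauss–Seidel sweeps such that the iterates from an open set of starting points have no stationary accumulation point. If the counts vary within a factor $1+\delta$, the threshold is $1-\Theta(\min(\delta,1)^2)$. For denoising with strong regularization and a constant weight above $1/2$, exact solves at suitable regular intervals make the iterates grow geometrically whenever the initial mean is sufficiently wrong.

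## 1 Introduction

This paper concerns the truncated quadratic model

$$
\min_{x\in\mathbb R^N}F(x)=\frac12\|Ax-b\|^2+\frac\mu2\sum_e\min\big(|(\nabla x)_e|^2,\tau^2\big),\qquad \tau=\sqrt{\lambda/\mu}. \tag{1.1}
$$

Here $x$ is an image on a rectangular grid with $N\ge2$ pixels, $b$ is the data, $\lambda,\mu>0$, and $\nabla$ is the forward difference gradient with Neumann boundary conditions. The index $e$ runs over pixels in the isotropic model and over single differences in the anisotropic model. All results below hold for both. For $A=I$, (1.1) is the weak membrane energy [3]. We assume throughout that $A$ does not annihilate the constant images, so that

$$H:=A^*A+\mu\nabla^*\nabla\succ0 .$$

The difference of convex algorithm (DCA) for (1.1) solves a linear system with matrix $H$ in each iteration. Deng and Sun [6] replace this solve by $n$ sweeps of a preconditioned iteration, started from the extrapolated point $x^t+\beta_t(x^t-x^{t-1})$. Their method, preDCA$_e$, combines the extrapolated proximal DCA [13] (see also [11]) with the preconditioning technique of [5]. They obtain global convergence and a local linear rate for every fixed $n$, provided that $\bar\beta:=\sup_t\beta_t<1$.

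Since every count works, one may hope to choose a new count $n_t$ in each iteration. Counts vary whenever the inner loop is governed by a tolerance or a time budget, or when an accurate solve is inserted occasionally. The result is a variable metric method. Analyses of extrapolated variable metric methods [4, 12, 14] tie each metric to its predecessor, for instance through a summability condition. If the metrics differ by a factor of at most $1+\delta$, the potential function of [6, 13] decreases under the condition $\bar\beta^2(1+\delta)<1$. This costs order $\delta$ for small $\delta$ and leaves no extrapolation as $\delta\to\infty$. We determine the correct behavior in both regimes.

There are four results. First, $\bar\beta<1/3$ gives linear convergence under every schedule, and $\bar\beta=1/3$ gives convergence if $A$ is injective (Theorem 1). Second, and this is the main construction, every constant weight in $(1/3,1)$ fails for some invertible $A$, even with one fixed symmetric red-black Gauss–Seidel (SRBGS) preconditioner and a periodic schedule (Theorem 2). Third, for $A=I$, large $\mu$ and a sufficiently wrong initial mean, occasional exact solves can cause geometric growth. This covers the weights of [6] with any fixed restart period of at least 7 (Theorem 3). Fourth, counts varying within a factor $1+\delta\le2$ lower the threshold by an amount of exact order $\delta^2$ (Corollary 1).

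Several ideas come from earlier work. The constant $1/3$ is a classical sufficient condition for the inertial proximal method for monotone operators in a fixed metric [1], and we borrow from there the use of a recursion for positive parts. Assran and Rabbat [2] showed that switching between curvatures can destabilize Nesterov's method on finite sums. The scalar mechanism behind Theorem 3 is the same, and Theorem 4 uses classical parametric resonance. Cycles serve as counterexamples for momentum methods in [7, 9]. The cycle in Theorem 2 uses the kinks of $F$ and many modes of the sweep.

Section 2 proves the convergence theorem and its sharpness. Section 3 treats denoising, and Section 4 states what is left open.

## 2 Preconditioned DCA$_e$ with varying sweeps: convergence and sharpness

### 2.1 Preliminaries

We write $\langle u,v\rangle_M=\langle u,Mv\rangle$, $\|u\|_M^2=\langle u,u\rangle_M$ and $p^+=\max(p,0)$. A point $x$ is *stationary* if $0\in\partial F(x)$, where $\partial$ is the limiting subdifferential. Let $S(x)=\{e:|(\nabla x)_e|\ge\tau\}$, let $\chi_S$ be multiplication by the indicator of $S$, and put

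$$\xi(x)=\mu\nabla^*\chi_{S(x)}\nabla x,\qquad g(x)=Hx-A^*b-\xi(x).$$

Let $F_S$ be the convex quadratic obtained from (1.1) by selecting $\tau^2$ for $e\in S$ and $|(\nabla x)_e|^2$ otherwise. As in [6, 10], we use that $F=\min_SF_S$.

**Lemma 1.** *There is $C>0$ such that, for all $x$ and $z$, we have $g(x)\in\partial F(x)$ and*

$$F(z)\le F(x)+\langle g(x),z-x\rangle+\tfrac12\|z-x\|_H^2, \tag{2.1}$$

$$0\le F(x)-\min F_{S(x)}\le C\|g(x)\|^2. \tag{2.2}$$

*Proof.* The quadratic $F_{S(x)}$ majorizes $F$, has value $F(x)$ and gradient $g(x)$ at $x$, and has Hessian at most $H$. This gives (2.1). Diagonalizing each of the finitely many nonnegative convex quadratics $F_S$ gives (2.2). For small $\varepsilon>0$ we have $F=F_{S(x)}$ near $(1+\varepsilon)x$. Letting $\varepsilon\to0$ shows that $g(x)\in\partial F(x)$. ∎

The inner system in [6] has the matrix

$$T=L_0I+\mu\nabla^*\nabla\ \ (L_0\ge\|A\|^2)\qquad\text{or}\qquad T=L_0I+H\ \ (L_0>0).$$

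In both cases $T\succeq H$. A symmetric preconditioner $M_p$ is *feasible* if $M_p\succeq T$. If $T=D-E-E^*$ in red-black order, with $D$ diagonal and $E$ strictly lower triangular, the SRBGS preconditioner is

$$M_p=(D-E)D^{-1}(D-E^*)=T+ED^{-1}E^*.$$

**Algorithm 1 (preDCA$_e$ with a schedule).** Fix a feasible $M_p$, weights $\beta_t\in[0,1)$ and counts $n_t\in\{1,2,\dots,\infty\}$. Set $x^{-1}=x^0$. For $t=0,1,\dots$:

1. Put $y^t=x^t+\beta_t(x^t-x^{t-1})$ and $c^t=(T-H)y^t+A^*b+\xi(x^t)$.
2. Starting from $z=y^t$, apply $z\leftarrow z+M_p^{-1}(c^t-Tz)$ exactly $n_t$ times, and call the result $x^{t+1}$.

The count $\infty$ denotes the exact solve. Constant schedules give the method of [6].

The following description of repeated sweeps is essentially from [5].

**Lemma 2.** *Let $R=I-M_p^{-1}T$, $R^\infty=0$ and $M_{p,n}^{-1}=(I-R^n)T^{-1}$. Then Algorithm 1 reads*

$$x^{t+1}=y^t+M_t^{-1}\big(A^*b+\xi(x^t)-Hy^t\big) \tag{2.3}$$

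*with $M_t=M_{p,n_t}$. Moreover, $T\preceq M_{p,n}\preceq M_p$, and $M_{p,n'}\preceq M_{p,n}\preceq\frac{n'}nM_{p,n'}$ for $n\le n'<\infty$.*

*Proof.* Each sweep multiplies $z-T^{-1}c^t$ by $R$, which gives (2.3). The symmetric matrix $\tilde R=I-T^{1/2}M_p^{-1}T^{1/2}$ has spectrum in $[0,1)$, and $T^{1/2}M_{p,n}^{-1}T^{1/2}=I-\tilde R^n$. Now use $1-r\le1-r^n\le1-r^{n'}\le\min\{1,\frac{n'}n(1-r^n)\}$. ∎

### 2.2 Global convergence and local convergence rate

**Theorem 1.** *Let $x^t$ satisfy (2.3), where $(M_t)$ is any bounded sequence of symmetric matrices with $M_t\succeq H$. Then $x^t$ converges to a stationary point of $F$ in each of the following cases:*

*(i) $\bar\beta<1/3$;*

*(ii) $\bar\beta=1/3$ and $A$ is injective;*

*(iii) $H\preceq M\preceq M_t\preceq(1+\delta)M$ for some symmetric $M$ and all $t$, and $\bar\beta^2(1+8\delta^2)<1$.*

*In cases (i) and (iii) the convergence is R-linear.*

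By Lemma 2, cases (i) and (ii) apply to every schedule. Case (iii) applies to counts in $[n_-,n_+]$ with $\delta=n_+/n_--1$.

*Proof.* Write $F_t=F(x^t)$, $g^t=g(x^t)$, $d^t=x^t-x^{t-1}$ and $a^t=d^{t+1}-\beta_td^t$. Equation (2.3) says that

$$g^t+Hd^{t+1}=-(M_t-H)a^t. \tag{2.4}$$

Hence

$$\langle g^t+Hd^{t+1},a^t\rangle\le0,\qquad \|g^t\|\le C(\|d^t\|+\|d^{t+1}\|). \tag{2.5}$$

*A potential for (i) and (ii).* Put $p_t=F_t-F_{t-1}+\frac12\|d^t\|_H^2$. Apply (2.1) at $x^t$, once with $z=x^{t+1}$ and once with $z=x^{t-1}$:

$$p_{t+1}\le\langle g^t+Hd^{t+1},d^{t+1}\rangle,\qquad\langle g^t,d^t\rangle\le p_t. \tag{2.6}$$

Together with (2.5), this gives $p_{t+1}\le\beta_t(p_t+\langle d^t,d^{t+1}\rangle_H)$, and therefore

$$p_{t+1}^+\le\bar\beta\big(p_t^++\langle d^t,d^{t+1}\rangle_H^+\big).$$

Let $\kappa=\bar\beta/(1-\bar\beta)$ and define

$$W_t=F_t+\kappa p_t^++\tfrac\kappa2\|d^t\|_H^2 .$$

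This potential does not involve the metrics $M_t$. Since $(1+\kappa)\bar\beta=\kappa$,

$$
\begin{aligned}
W_{t+1}&\le F_t+(1+\kappa)p_{t+1}^+-\tfrac{1-\kappa}2\|d^{t+1}\|_H^2\\
&\le W_t-(\tfrac12-\kappa)\|d^{t+1}\|_H^2-\tfrac\kappa2\big(\|d^t\|_H^2+\|d^{t+1}\|_H^2-2\langle d^t,d^{t+1}\rangle_H^+\big)\\
&\le W_t-(\tfrac12-\kappa)\|d^{t+1}\|_H^2-\tfrac\kappa4\|d^{t+1}-d^t\|_H^2 .
\end{aligned}\tag{2.7}
$$

We have $\kappa<1/2$ in case (i) and $\kappa=1/2$ in case (ii).

*A potential for (iii).* Abbreviate $d=d^{t+1}$, $v=\beta_td^t$ and $a=d-v$. By (2.1) and (2.4),

$$F_{t+1}-F_t\le\tfrac12\big(\|v\|_M^2-\|d\|_M^2-\|a\|_M^2\big)+\tfrac12\big(\|a\|_H^2-\|v\|_H^2\big)-\langle(M_t-M)a,a+v\rangle .$$

The last term, with its sign, is at most $\delta\|a\|_M\|v\|_M\le\frac18\|a\|_M^2+2\delta^2\|v\|_M^2$. Also,

$$\tfrac12\|a\|_H^2\le\tfrac38\|a\|_M^2+\tfrac14\|d\|_H^2+\tfrac14\|v\|_H^2 .$$

Put $G=M-H/2\succeq M/2$ and, in this case, $W_t=F_t+\frac12\|d^t\|_G^2$. The terms in $\|a\|_M^2$ cancel, and we obtain

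$$W_{t+1}\le W_t-\tfrac12\big(1-\bar\beta^2(1+8\delta^2)\big)\|d^t\|_G^2. \tag{2.8}$$

*The rate in (i) and (iii).* The sequence $W_t$ decreases to a limit $W_\infty\ge0$. By (2.5) and (2.6), $0\le W_t-F_t\le C(\|d^{t-1}\|^2+\|d^t\|^2)$. Combining this with (2.2), and then with (2.7) or (2.8), gives

$$0\le W_t-\min F_{S(x^t)}\le C\sum_{i=t-1}^{t+1}\|d^i\|^2\le C'(W_{t-2}-W_{t+2}).$$

The right side tends to zero, and $\min F_S$ takes finitely many values. Thus $\min F_{S(x^t)}=W_\infty$ for large $t$, and then

$$W_{t+2}-W_\infty\le\frac{C'}{1+C'}(W_{t-2}-W_\infty).$$

So $\|d^t\|$ decays geometrically and $x^t$ converges R-linearly.

*Convergence in (ii).* Since $F_t\le W_0$ and $A$ is injective, $(x^t)$ is bounded. By (2.7), $d^{t+1}-d^t\to0$. Hence $x^{t+k}-x^t=kd^t+o(1)$ for every fixed $k$, and boundedness forces $d^t\to0$. Then $g^t\to0$. Each $F_S$ is strongly convex, so $x^t$ approaches the finite set of their minimizers. Since $d^t\to0$, it converges to one of them.

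In all cases $g^t\in\partial F(x^t)$ and $g^t\to0$. As $F$ is continuous, the limit is stationary. ∎

### 2.3 Sharpness for the SRBGS preconditioner

**Theorem 2.** *Let $\beta\in(1/3,1)$ and $\lambda,\mu,L_0>0$. There are an instance of (1.1) on a $1\times N$ grid with invertible $A$, a periodic schedule of finite counts, and a nonempty open set of starting points with the following property. Algorithm 1 with $T=L_0I+H$, the SRBGS preconditioner and $\beta_t\equiv\beta$ produces a bounded, nonconvergent sequence, and none of its accumulation points is stationary.*

If the modes of $R$ have widely separated rates, then $R^n$ is close to the projection onto the slowest few. The fast modes are solved, and the slow modes move by momentum alone. A decreasing schedule therefore releases one new mode per iteration, and we arrange for its momentum to carry it uphill. We first construct a cycle for exact projections.

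For an integer $J$ and $0\le t<J$, let $\Pi_t$ be the projection of $\mathbb R^J$ onto its first $t$ coordinates. Set $\Pi_J=0$, and extend with period $J+1$.

**Lemma 3.** *For $\beta\in(1/3,1)$ there are $J\ge3$, vectors $\ell_0,\dots,\ell_J\in\mathbb R^J$, and a sequence with $\bar w^{t+J+1}=-\bar w^t$ such that all $\langle\ell_j,\bar w^t\rangle$ are nonzero and*

$$\bar w^{t+1}=\Pi_t\big(\bar w^t+\beta(\bar w^t-\bar w^{t-1})\big)+(I-\Pi_t)\zeta^t,\qquad \zeta^t=\frac12\sum_{j=0}^J\operatorname{sign}\langle\ell_j,\bar w^t\rangle\,\ell_j. \tag{2.9}$$

*Moreover, $\zeta^t\ne\bar w^t$ for all $t$.*

*Proof. Parameters.* Put

$$m_0=m_J=0,\qquad m_1=-\tfrac12,\qquad m_j=\tfrac32(1-\beta^{j-2})\quad(2\le j<J).$$

Because $\beta>1/3$, we can choose $J$ so large that

$$\beta\sum_jm_j>J/2,\qquad\text{and we have}\qquad m_j-\beta m_{j-1}<1\quad(1\le j\le J). \tag{2.10}$$

For $1\le j\le J$ let $\theta_j^-=m_j-(1+\beta)m_{j-1}$. Let $\theta_1^+=0$, and $\theta_j^+=1-\max(m_{j-1},0)$ for $j\ge2$. Then $\theta_j^-<\theta_j^+$, by inspection for $j\le2$ and by (2.10) otherwise. Furthermore,

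$$\sum_j\theta_j^-=-\beta\sum_jm_j<-\frac J2<2-\frac J2\le\sum_j\theta_j^+ .$$

We may thus fix $\theta_j\in(\theta_j^-,\theta_j^+)$ with $\sum_j\theta_j=-J/2$.

*The orbit.* Let $s^t=t-1-J/2$ for $1\le t\le J+1$, and $s^0=s^1$. Then $s^{J+1}=-s^0$ and $\sum_{j=1}^Js^j=-J/2$. For $0\le i,t\le J$ put

$$z_i^t=\sum_{j=1}^i(s^j-\theta_j)+m_i\sum_{k=0}^{t-i}\beta^k ,$$

where empty sums are zero. In particular $z_0^t=z_J^t=0$. Let $f_i$ be the $i$th unit vector for $1\le i<J$, and let $f_0=f_J=0$. For small $\varepsilon>0$ and $0\le t\le J$, define

$$\bar w^t=(\varepsilon z_1^t,\dots,\varepsilon z_{J-1}^t,s^t),\qquad\zeta^t=\bar w^{t+1}-\varepsilon^{-1}f_t ,$$

with both sequences extended so that they change sign under $t\mapsto t+J+1$.

For $1\le i\le t<J$ we have $z_i^{t+1}-z_i^t=\beta(z_i^t-z_i^{t-1})$. Also $(I-\Pi_t)f_t=0$. These two facts give the recursion in (2.9).

*The signs.* Set $\ell_j=\zeta^j-\zeta^{j-1}$. Since $\zeta^{-1}=-\zeta^J$, telescoping gives $\zeta^t=\frac12\big(\sum_{j\le t}\ell_j-\sum_{j>t}\ell_j\big)$ for $0\le t\le J$. So the formula for $\zeta^t$ in (2.9) follows once we show, for $0\le j,t\le J$, that

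$$\langle\ell_j,\bar w^t\rangle>0\ \text{ if }t\ge j,\qquad\langle\ell_j,\bar w^t\rangle<0\ \text{ if }t<j. \tag{2.11}$$

For $j=0$ we have $\ell_0=\bar w^1-\bar w^0=-\frac\varepsilon2f_1$ and $z_1^t\le-J/2-\theta_1<0$, so (2.11) holds. For $j\ge1$,

$$\langle\ell_j,\bar w^t\rangle=\psi_j(t)+O(\varepsilon^2),\qquad\psi_j(t):=s^t-z_j^t+z_{j-1}^t .$$

The definitions give

$$
\begin{aligned}
&\psi_j(t)\le\theta_j-\theta_j^+<0&&(t<j),\\
&\psi_j(j)=\theta_j-\theta_j^->0,\\
&\psi_j(t)-\psi_j(t-1)=1-\beta^{t-j}(m_j-\beta m_{j-1})>0&&(j<t\le J).
\end{aligned}
$$

Hence (2.11) holds for small $\varepsilon$.

Finally, $\zeta^0-\bar w^0=\ell_0\ne0$, and for $1\le t\le J$ the last coordinate of $\zeta^t-\bar w^t$ equals 1. ∎

*Proof of Theorem 2.* Take the objects of Lemma 3 and let $N=4J+2$. We use three large parameters $\Gamma$, $\Theta$, $\nu$, chosen in this order, with $\Theta$ an integer.

*Step 1: the sweep.* Put

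$$r_i=\exp\big(-\Theta^{-2(J-i)-1}\big)\quad(1\le i\le J),\qquad n_t=\Theta^{2(J-t)}\quad(0\le t<J),\qquad n_J=n_0,$$

and extend the schedule with period $J+1$. Let $\hat R=\operatorname{diag}(r_1,\dots,r_J,0,\dots,0)\in\mathbb R^{N\times N}$, and extend the objects of Lemma 3 to $\mathbb R^N$ by zeros. For $0\le t<J$ we have $r_i^{n_t}=\exp(-\Theta^{2(i-t)-1})$. Hence $\hat R^{n_t}\to\Pi_t$ for all $t$ as $\Theta\to\infty$.

Group the pixels into pairs $(2j+1,2j+2)$ for $0\le j\le2J$, with the odd pixel red and the even pixel black. For $0\le j\le J$, let $k_j$ be the vector with $\langle k_j,x\rangle=x_{2j+2}-x_{2j+1}$. Define $(2J+1)\times J$ matrices, with rows indexed by the pairs, by

$$U=\begin{pmatrix}0\\I_J\end{pmatrix},\qquad V=\begin{pmatrix}V'\\(I-V'^*V')^{1/2}\end{pmatrix},\qquad V'_{ji}=\Gamma\sqrt{1-r_i}\,(\ell_j)_i\quad(0\le j\le J).$$

For large $\Theta$ we have $\|V'\|<1$, and both matrices have orthonormal columns $U_i$, $V_i$. In red-black order, let

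$$T_1=\begin{pmatrix}I&-Y\\-Y^*&I\end{pmatrix}\succ0,\qquad Y=U\operatorname{diag}(\sqrt{r_i})V^* .$$

Its SRBGS preconditioner is $T_1+\operatorname{diag}(0,Y^*Y)$. Direct multiplication shows that the vectors

$$\varphi_i=(1-r_i)^{-1/2}(\sqrt{r_i}\,U_i,V_i)$$

satisfy $T_1\varphi_i=(0,\sqrt{1-r_i}\,V_i)$ and $R\varphi_i=r_i\varphi_i$, and are $T_1$-orthonormal. Their $T_1$-orthogonal complement is $\{(p,q):V^*q=0\}$. On this complement $R=0$, and the $T_1$-norm is the Euclidean norm.

Complete the $\varphi_i$ to a $T_1$-orthonormal basis, forming the columns of a matrix $\Phi$. Since $\langle k_j,\varphi_i\rangle=\Gamma(\ell_j)_i$ and $\|k_j\|=\sqrt2$, we get

$$\Phi^*T_1\Phi=I,\qquad R\Phi=\Phi\hat R,\qquad\tilde\ell_j:=\Gamma^{-1}\Phi^*k_j,\qquad\|\tilde\ell_j-\ell_j\|\le\sqrt2/\Gamma. \tag{2.12}$$

*Step 2: the instance.* Let $\hat x$ have difference $\tau$ within each of the first $J+1$ pairs, and difference 0 between all other neighbors. For large $\nu$, define

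$$A=(\nu T_1-L_0I-\mu\nabla^*\nabla)^{1/2}\succ0,\qquad A^*b=H\hat x-\frac{\mu\tau}2\sum_{j=0}^Jk_j .$$

Then $T=\nu T_1$, which has the same sweep matrix $R$ as $T_1$. Write

$$x=\hat x+(\mu\tau\Gamma/\nu)\Phi w ,$$

and restrict $w$ to the ball $\mathcal B$ of radius $1+\max_t\|\bar w^t\|$ about the origin. For large $\nu$, only the first $J+1$ pairs can reach the threshold. If no $\langle\tilde\ell_j,w\rangle$ vanishes, then $F$ is smooth near $x$, and

$$A^*b+\xi(x)-H\hat x=\frac{\mu\tau}2\sum_j\operatorname{sign}\langle\tilde\ell_j,w\rangle\,k_j+\mu\sum_j\langle k_j,x-\hat x\rangle^+k_j .$$

The last sum is $O(1/\nu)$. Put $\tilde\zeta(w)=\frac12\sum_j\operatorname{sign}\langle\tilde\ell_j,w\rangle\tilde\ell_j$. We have $H=\nu T_1-L_0I$ and $M_{p,n}^{-1}=\nu^{-1}\Phi(I-\hat R^n)\Phi^*$. So, for $w^t,w^{t-1}\in\mathcal B$ with no $\langle\tilde\ell_j,w^t\rangle$ zero, the iteration and the gradient become

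$$w^{t+1}=\hat R^{n_t}\big(w^t+\beta(w^t-w^{t-1})\big)+(I-\hat R^{n_t})\tilde\zeta(w^t)+O(1/\nu), \tag{2.13}$$

$$(\mu\tau\Gamma)^{-1}\Phi^*g(x)=w-\tilde\zeta(w)+O(1/\nu). \tag{2.14}$$

The error terms are uniform on $\mathcal B$ for fixed $\Gamma$ and $\Theta$.

*Step 3: the iterates follow the cycle.* Choose $\rho\in(0,1)$ with $3\rho<\min_t\|\zeta^t-\bar w^t\|$, and so small that no $\langle\ell_j,\cdot\rangle$ vanishes on any of the closed balls $\mathcal B_t$ of radius $\rho$ about $\bar w^t$. Put $\eta=4^{-J}\rho$.

By (2.12) and (2.13), we can choose $\Gamma$, then $\Theta$, then $\nu$, so that

$$\big\|w^{t+1}-\Pi_t\big(w^t+\beta(w^t-w^{t-1})\big)-(I-\Pi_t)\zeta^t\big\|\le\eta$$

whenever $w^t\in\mathcal B_t$ and $w^{t-1}\in\mathcal B$. We also require that, on $\mathcal B_t$, no $\langle\tilde\ell_j,\cdot\rangle$ vanishes and the right side of (2.14) is within $\rho$ of $w-\zeta^t$. Then no point of any $\mathcal B_t$ corresponds to a stationary point.

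Let $\epsilon_t=\|w^t-\bar w^t\|$. As long as the errors are at most $\rho$, comparison with (2.9) gives

$$\epsilon_{t+1}\le\eta\ \text{ if }\Pi_t=0,\qquad\epsilon_{t+1}\le3\max(\epsilon_t,\epsilon_{t-1})+\eta\ \text{ otherwise}.$$

Suppose $\epsilon_0\le\eta$. Since $\Pi_0=\Pi_J=0$, we obtain $\epsilon_t\le4^{t-1}\eta\le\rho$ for $1\le t\le J$, and $\epsilon_{J+1}\le\eta$. By induction, $w^t\in\mathcal B_t$ for all $t$. Thus the sequence is bounded and has no stationary accumulation point. It does not converge, because $\mathcal B_0$ and $\mathcal B_{J+1}=-\mathcal B_0$ are disjoint. ∎

**Remark 1.** On this same instance, every constant schedule converges linearly, by Theorem 1(iii) with $\delta=0$. The failure is caused only by the variation of the counts.

## 3 Image denoising

The operator in Theorem 2 is artificial, and its counts are very large. We now take $A=I$ and $T=H=I+\mu\nabla^*\nabla$ on an arbitrary grid.

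For SRBGS, the matrix $\tilde E=D^{-1/2}ED^{-1/2}$ satisfies $\tilde E^2=0$, and $\|\tilde E\|<1$ because $T\succ0$. Thus $I-\tilde E$ and its inverse $I+\tilde E$ have norm at most 2, which gives $D/4\preceq M_p\preceq4D$. Also $(1+\mu)I\preceq D\preceq4(1+\mu)I$, and $R$ is a contraction in the $M_p$-norm. With Lemma 2, we obtain

$$\|R^n\|\le8,\qquad\|M_{p,n}^{-1}\|\le4n/\mu. \tag{3.1}$$

### 3.1 Occasional exact solves

**Example 1.** Take the Richardson preconditioner $M_p=(1+8\mu)I$ and $r=8\mu/(1+8\mu)$. Since $\xi(x)$ has mean zero, the mean $\alpha_t$ of $x^t-b$ satisfies

$$\alpha_{t+1}=r^{n_t}\big(\alpha_t+\beta_t(\alpha_t-\alpha_{t-1})\big). \tag{3.2}$$

Let $\mu=3$ and $\beta_t\equiv0.9$, and repeat the counts $\infty,1,1$. Then, for every image,

$$\alpha_{3k+3}=-r^2\beta(1+\beta)\alpha_{3k}=-1.575936\,\alpha_{3k}.$$

For SRBGS the mean does not decouple, but the instability persists.

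**Theorem 3.** *Let $(\beta_t)$ have period $K$, and suppose that for some $t_0\in\{0,\dots,K-1\}$,*

$$\Lambda:=\sum_{k=1}^{K-1}\beta_{t_0+1}\cdots\beta_{t_0+k}>1 .$$

*Use the exact solve for $t\equiv t_0\pmod K$, and $n$ SRBGS sweeps otherwise. There is $C=C(K,\Lambda)$ such that, if $\mu\ge Cn\log N$ and*

$$|\operatorname{mean}(x^0-b)|\ge C\Big(\sqrt\lambda+\frac n\mu\,\frac{\|x^0-b\|}{\sqrt N}\Big),$$

*then $\|x^{t_0+kK}\|\to\infty$ at least geometrically in $k$.*

*Proof.* Implied constants depend only on $K$ and $\Lambda$. Put $\eta=n/\mu\le1$ and $e^t=x^t-b$.

*The map over one period.* Write $\xi(x^t)=\mu\nabla^*(\nabla x^t-u^t)$, where $u^t$ consists of the gradient entries below the threshold. Then $\|u^t\|^2\le2N\tau^2$, and (2.3) becomes

$$d^{t+1}=\beta_tR^{n_t}d^t-M_t^{-1}e^t-h^t,\qquad h^t=\mu M_t^{-1}\nabla^*u^t. \tag{3.3}$$

Since $M_t^{-2}\preceq M_t^{-1}\preceq T^{-1}$, we have $\|h^t\|^2\le\mu\|u^t\|^2\le2N\lambda$.

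First omit $h^t$, and let $e=e^{t_0}$. The exact solve gives $d^{t_0+1}=-T^{-1}e$, independently of $d^{t_0}$. Using (3.1) and $R^nT^{-1}=T^{-1}-M_{p,n}^{-1}$, induction gives

$$d^{t_0+k+1}=-\beta_{t_0+1}\cdots\beta_{t_0+k}T^{-1}e+O(\eta\|e\|)\qquad(1\le k<K).$$

Summing these steps and restoring $h^t$, we find a fixed matrix $B$ with

$$e^{t_0+(k+1)K}=Be^{t_0+kK}+O(\sqrt{N\lambda}),\qquad\|B-B_0\|=O(\eta),\qquad B_0=I-(1+\Lambda)T^{-1}. \tag{3.4}$$

The matrix $B_0$ is symmetric, and $B_0\mathbf 1=-\Lambda\mathbf 1$ for the constant unit vector $\mathbf 1$.

*An expanding quotient.* There is no spectral gap uniform in the grid, so we use a Schur form, following Kahan [8]. Write $B=Q(Z+U)Q^*$ over $\mathbb C$, with $Q$ unitary, $Z$ diagonal and $U$ strictly upper triangular. Then $U$ is the strictly upper part of $Q^*(B-B^*)Q$, a matrix of norm $O(\eta)$. Repeated halving of the index set splits this part into $\lceil\log_2N\rceil$ matrices, each made of blocks with disjoint rows and columns. Thus $\|U\|=O(\eta\log N)$, which is at most $\sigma:=(\Lambda-1)/4$ if $C$ is large.

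Order the Schur form so that the eigenvalues of modulus at most $1+2\sigma$ come first, and let $\mathcal V$ be the span of their Schur vectors. Then $\mathcal V$ is invariant under $B$, and

$$\|Bv\|\le(1+3\sigma)\|v\|\quad(v\in\mathcal V),\qquad\operatorname{dist}(Bx,\mathcal V)\ge(1+\sigma)\operatorname{dist}(x,\mathcal V)\quad(x\in\mathbb C^N).$$

Let $p$ be the norm of the projection of $\mathbf 1$ onto $\mathcal V$. If $p>0$, take a unit vector $v\in\mathcal V$ with $\langle\mathbf 1,v\rangle=p$. Then

$$(1+4\sigma)p-O(\eta)\le|\langle\mathbf 1,Bv\rangle|\le(1+3\sigma)p,$$

so $p=O(\eta)$.

Since $d^0=0$, (3.3) gives $e^{t_0}=e^0+O(\eta\|e^0\|+\sqrt{N\lambda})$. Therefore

$$\operatorname{dist}(e^{t_0},\mathcal V)\ge|\langle\mathbf 1,e^{t_0}\rangle|-p\|e^{t_0}\|\ge\sqrt N\,|\operatorname{mean}e^0|-O(\eta\|e^0\|+\sqrt{N\lambda}).$$

For large $C$, this exceeds $2/\sigma$ times the bound on the additive error in (3.4). The distance to $\mathcal V$ then grows by a factor of at least $1+\sigma/2$ in every period. ∎

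**Remark 2.** A constant weight $\beta>1/2$ has $\Lambda>1$ for large $K$. The weights used in [6] are $\beta_t=(\theta_{t-1}-1)/\theta_t$, with $\theta_{-1}=\theta_0=1$ and $\theta_t=\frac12\big(1+\sqrt{1+4\theta_{t-1}^2}\big)$. They satisfy $\beta_4>0.53$, $\beta_5>0.59$ and $\beta_6>0.64$. If they are restarted every $K\ge7$ iterations, then $t_0=3$ gives $\Lambda>1.04$.

### 3.2 Small variations of the sweep count

**Theorem 4.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $1\le n_-<n_+<\infty$, $\delta=\min(n_+/n_--1,1)$ and $1-c\delta^2\le\beta<1$. For every grid, every $\lambda$ and every constant image $b$, there are $\mu$, a starting point and a schedule in $[n_-,n_+]$ for which Algorithm 1 with SRBGS and $\beta_t\equiv\beta$ does not converge.*

*Proof.* We may replace $n_+$ by $\min(n_+,2n_-)$, so that $n_+=(1+\delta)n_-$. Let $r$ be the largest eigenvalue of $R$, with eigenvector $\varphi$. It depends continuously on $\mu$ and tends to 0 as $\mu\to0$. It tends to 1 as $\mu\to\infty$, because $1-r\le\|\mathbf 1\|_T^2/\|\mathbf 1\|_{M_p}^2\le4/\mu$. Define $\omega,\gamma>0$ by

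$$1-r^{n_\pm}=\omega^2(1\pm\gamma).$$

Choose $\mu$ so that $\omega=c_1\delta$, for a small absolute constant $c_1\le1/2$, and put $c=c_1^2$. Then $1-\beta\le\omega^2$. The elementary bounds

$$\delta r^{n_+}(1-r^{n_-})\le r^{n_-}-r^{n_+}\le\delta(1-r^{n_-})$$

give $\delta/5\le\gamma\le1/3$.

Start from $x^0=b+\alpha_0\varphi$. As long as the amplitude is small, $\xi(x^t)=0$ and $x^t=b+\alpha_t\varphi$, where $\alpha_t$ obeys (3.2). Write

$$(\omega\alpha_t,\ \alpha_t-\alpha_{t-1})=\rho_t(\sin\vartheta_t,\cos\vartheta_t).$$

The recursion is invertible, so $\rho_t>0$ if $\alpha_0\neq0$. A step with $n_t=n_\pm$ gives, with absolute implied constants,

$$\log\frac{\rho_{t+1}}{\rho_t}=\mp\frac{\gamma\omega}2\sin2\vartheta_t+O(\omega^2),\qquad\vartheta_{t+1}-\vartheta_t=\omega(1\pm\gamma\sin^2\vartheta_t)+O(\omega^2).$$

Choose the count that makes the first term on the left-hand equation's right side equal to $\frac12\gamma\omega|\sin2\vartheta_t|$. For small $c_1$, the angle increments lie in $[\omega/2,2\omega]$. In any $\lceil8/\omega\rceil$ consecutive steps, the angle therefore crosses an interval of length $\pi/3$ on which $|\sin2\vartheta|\ge1/2$, and it spends at least $1/(4\omega)$ steps there. Over such a block, $\log\rho_t$ increases by at least $\gamma/16-O(\omega)$. This is at least $\gamma/32$ if $c_1$ is small.

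Use this rule until $\rho_t\ge2\rho_0$. Then use the constant count $n_-$ until $\rho_t\le\rho_0$, and repeat. With a constant count, (3.2) is exponentially stable, so both phases end and $\sup_t\rho_t$ is at most a fixed multiple of $\rho_0$. For small $\alpha_0\ne0$, the threshold $\tau$ is thus never reached. Since $\rho_t$ does not converge, neither does $x^t$. ∎

**Corollary 1.** *For $1\le n_-<n_+<\infty$, let $\beta_*$ be the supremum of all $\beta<1$ such that Algorithm 1 converges for every instance of (1.1) with $H\succ0$, every feasible preconditioner, every starting point, all weights in $[0,\beta]$ and all schedules in $[n_-,n_+]$. With $\delta=\min(n_+/n_--1,1)$,*

$$1-4\delta^2\le(1+8\delta^2)^{-1/2}\le\beta_*\le1-c\delta^2 .$$

*In particular, $1-\beta_*=\Theta(n^{-2})$ for counts in $\{n,n+1\}$.*

*Proof.* For the lower bound, use Theorem 1(iii) if $\delta<1$ and Theorem 1(i) if $\delta=1$. The upper bound is Theorem 4. ∎

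## 4 Discussion and Conclusions

The convergence theory of [6] allows any fixed number of sweeps. Over the class of injective forward operators, convergence extends to arbitrary schedules exactly for weights up to $1/3$. For weights close to 1, the admissible relative variation of the counts has order $\sqrt{1-\bar\beta}$. Outside these ranges, solving some subproblems more accurately can destroy convergence.

Two questions remain open. For $A=I$ and SRBGS with arbitrary schedules, exact solves included, we have only located the threshold in $[1/3,1/2]$. Also, our counterexamples use constant or periodic weights, so they do not decide what happens under adaptive restart rules.
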